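# The influence function and breakdown point of the weighted $L^2$-median by direct comparison

Claude

*Autonomous unpublished manuscript*

**Summary:** Short, self-contained proofs are given for the two robustness theorems of Zuo (2004) on the weighted $L^2$-median. The influence function is obtained from the law of cosines and one comparison of objective values, with no estimating equation. The proof assumes a unique minimizer that is not an atom, an invertible curvature matrix, and a domination condition on the weight function. The original statement omits uniqueness and domination, and an example shows that it is false as printed. For continuous, non-decreasing, unbounded and subadditive weights, the optimal breakdown point follows by summing one triangle inequality over the uncontaminated points.

**Keywords:** Breakdown point, influence function, M-estimator, robustness, spatial median, weighted $L^p$-depth.

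## 1. Introduction

The weighted $L^2$-median of a random vector $X$ minimizes the expected value of $w(\|X-y\|)$ over $y$, where $w$ is a non-decreasing weight function. Zuo (2004) introduced it as the deepest point of a weighted depth and studied its local and global robustness. His Proposition 5 gives its influence function, extending a bivariate formula of Niinimaa and Oja (1995) for the spatial median $w(r)=r$. His Proposition 6 extends to subadditive weights the breakdown point that Lopuhaä and Rousseeuw (1991) found for the spatial median.

The influence function is the harder result. Zuo derives it in the customary way (see Hampel *et al.*, 1986). He shows that the contaminated median avoids the contaminating point, writes down its estimating equation, and differentiates that equation. This presupposes that the median is differentiable in the amount of contamination, and that a singular integrand may be differentiated under the integral sign. For the spatial median, rigorous expansions rest on separate estimates for the Taylor remainder of the norm; see Möttönen *et al.* (2010) and Romon (2022).

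How much of this work is needed? We replace it by three short steps. An exact identity for the change in distance reduces the expansion of the objective to Taylor's formula for $w$ in one variable, with no special treatment of the singularity. Monotonicity of $w$ confines the contaminated median to a fixed ball. A single comparison then locates it, without a preliminary rate of convergence, an implicit function theorem, or convexity.

The ingredients are classical. The identity is the law of cosines, in the form that also underlies Weiszfeld's algorithm (see Beck and Sabach, 2015). That extra mass at a point attracts a median is a standard property, taken as an axiom by Bonnet-Weill *et al.* (2026). Completing the square is the device used for the asymptotic normality of M-estimators by Pollard (1984, Chapter VII) and van der Vaart (1998, Theorem 5.23).

Our statement has two hypotheses that Zuo's lacks: uniqueness of the minimizer, which his proof invokes, and a domination condition, which justifies the interchange of limit and integral that he takes for granted. Example 1 shows that the second cannot be dropped. In dimension $d\ge2$ it costs nothing for any of the weights he gives as examples.

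For the breakdown point the known proofs are already short, and our gain is smaller. Zuo (2004) and Nienkötter *et al.* (2025) compare the median with a fixed centre, using one triangle inequality for the replaced points and another for the retained ones; see also Minsker (2015). The closest argument to ours is that of Hsu and Sabato (2016, Theorem 28), who compare it with the nearest retained point. We compare it with every retained point and add. No point has to be selected, and the retained terms need no estimate.

Section 2 states the results, Section 3 contains concluding remarks, and the proofs are in the Appendix.

## 2. Weighted $L^2$-median

Throughout, $w$ is non-decreasing and continuous on $[0,\infty)$ with $w(\infty-)=\infty$. Its derivatives are written $w^{(1)}$ and $w^{(2)}$, and a prime denotes transposition. For $X\sim F$ in $\mathbb R^d$ put

$$\phi(y;F)=E\big[w(\|X-y\|)-w(\|X\|)\big].\tag{1}$$

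As in Zuo (2004), either $w$ is Lipschitz or $Ew(\|X-y\|)<\infty$ for all $y$. In both cases $\phi(\cdot;F)$ is finite and lower semicontinuous (in the second, by Fatou's lemma).

The *weighted $L^2$-median* $\theta(F)$ is the minimizer of (1), or the average of the minimizers if there are several. We use only that this average commutes with translations and lies in the closed convex hull of the minimizers.

### 2.1. Influence function

Let $F_\epsilon=(1-\epsilon)F+\epsilon\delta_x$. The influence function and the gross error sensitivity are

$$IF(x;\theta,F)=\lim_{\epsilon\to0^+}\frac{\theta(F_\epsilon)-\theta(F)}{\epsilon},\qquad GES(\theta;F)=\sup_x\|IF(x;\theta,F)\|.$$

Suppose that $w$ is twice differentiable on $(0,\infty)$. For $r>0$ and $s\ge-r$ define $q(r,s)$ by

$$w(r+s)=w(r)+w^{(1)}(r)\,s+\tfrac12\,q(r,s)\,s^2,\qquad q(r,0)=w^{(2)}(r).\tag{2}$$

By Taylor's theorem, $q(r,s)\to w^{(2)}(r)$ as $s\to0$. Let

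$$K_\eta(r)=\sup\{|q(r,s)|:\ s\ge -r,\ |s|\le\eta\}.$$

With $\theta=\theta(F)$, $R=\|X-\theta\|$ and $U=(X-\theta)/R$, put

$$H=\frac{w^{(1)}(R)}{R}\,(I-UU')+w^{(2)}(R)\,UU',\qquad A=EH.$$

This is the matrix $A$ of Zuo (2004).

**Proposition 1** *Let $w$ be twice differentiable on $(0,\infty)$, and let $\theta$ be the unique minimizer of (1), with $P(X=\theta)=0$. Suppose that*

$$E\big[w^{(1)}(R)/R+K_\eta(R)\big]<\infty\quad\text{for some }\eta>0,\tag{3}$$

*and that $A$ is invertible. Then $A$ is positive definite, $IF(\theta;\theta,F)=0$, and*

$$IF(x;\theta,F)=w^{(1)}(\|x-\theta\|)\,A^{-1}\frac{x-\theta}{\|x-\theta\|},\qquad x\ne\theta.\tag{4}$$

*Consequently $GES(\theta;F)=\sup_{r>0}w^{(1)}(r)/\lambda_{\min}(A)$. In addition:*

1. *If $X$ and $-X$ have the same distribution, then $\theta=0$.*
2. *If $F$ is invariant under a change of sign of any one coordinate, then $A$ is diagonal, with*
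$$A_{ii}=E\big[(1-U_i^2)\,w^{(1)}(R)/R+U_i^2\,w^{(2)}(R)\big].$$
3. *If $F$ is spherically symmetric about $0$, then $A=cI$, with*
$$c=\frac1d\,E\big[(d-1)w^{(1)}(R)/R+w^{(2)}(R)\big].$$
*When $F$ has density $f(\|t\|^2)$,*
$$c=\frac{2\pi^{d/2}}{d\,\Gamma(d/2)}\int_0^\infty\Big[\frac{(d-1)w^{(1)}(r)}{r}+w^{(2)}(r)\Big]r^{d-1}f(r^2)\,dr.$$

We now compare these hypotheses with the original ones.

**Remark** (i) The eigenvalues of $H$ are $w^{(2)}(R)$ and, with multiplicity $d-1$, $w^{(1)}(R)/R$. For $d\ge2$, Zuo's requirement that $A$ exist is therefore (3) with $\eta=0$. The two conditions are equivalent in each of the following cases.

- The derivative $w^{(2)}$ is bounded, or it is continuous on $[0,\infty)$ and $F$ has bounded support. Indeed, $q(r,s)$ is a value of $w^{(2)}$ between $r$ and $r+s$.
- The weight is a finite sum $\sum a_ir^{b_i}$ with $a_i,b_i\ge0$. For $w(r)=r^b$ with $0<b\le2$ we have $q(r,s)=r^{b-2}q(1,s/r)$ with $q(1,\cdot)$ bounded. For $b>2$ we have $K_\eta(r)\le b(b-1)(r+\eta)^{b-2}$. Hence $K_\eta(r)\le C(1+w^{(1)}(r)/r)$ for the sum.

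For $d=1$, integrability of $w^{(1)}(R)/R$ is a further requirement, and (4) can fail without it. If $w(r)=r+r^2$ and $X$ is standard normal, then $A=2$, whereas $\phi$ has second derivative $2+2/\sqrt{2\pi}$ at $0$.

(ii) Condition (3) is used only to prove

$$\phi(\theta+h;F)-\phi(\theta;F)=\tfrac12h'Ah+o(\|h\|^2).\tag{5}$$

The rest of the proof thus applies whenever $A$ is in fact the Hessian of $\phi$ at $\theta$, as the original derivation supposes.

(iii) For convex $w$, uniqueness is automatic. The set of minimizers is then convex, and (5), whose proof does not use uniqueness, makes $\theta$ an isolated point of it. In particular, for $w(r)=ar+b$ with $a>0$ and $d\ge2$ (Zuo's Corollary 1), no hypothesis has been added to obtain (4).

(iv) Zuo states part 2 under symmetry of each marginal distribution, but joint invariance is needed. For $w(r)=r$ and a centred bivariate normal law with positive correlation, $A_{12}=-E(X_1X_2/\|X\|^3)<0$.

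Existence and invertibility of $A$ do not suffice for (4), even when $w$ is smooth, convex and Lipschitz and $F$ has no atoms.

**Example 1** Let $X=RU$ in $\mathbb R^2$, where $U$ is uniform on the unit circle and independent of $R$, and $P(R=k)=2^{-k}$ for $k\ge1$. Let $w(0)=0$, $w^{(1)}(0)=1$ and $w^{(2)}=\sum_{k\ge1}b_k$. Here $b_k\ge0$ is smooth, has integral $2^{-k}$, and is supported in $(k,k+16^{-k})$. Then $1\le w^{(1)}\le2$ and $w^{(2)}(R)=0$, so $A=\frac12E[w^{(1)}(R)/R]\,I$ exists and is invertible. The right side of (4) is nonzero for every $x\ne0$. Yet, as the Appendix shows, $0$ is the unique minimizer and the influence function vanishes identically.

### 2.2. Finite sample breakdown point

Let $X^n=\{X_1,\dots,X_n\}$, and let $X^n_m$ range over the samples obtained by replacing $m$ of these points with arbitrary ones. The breakdown point of a location estimator $T$ (Donoho and Huber, 1983) is the smallest $m/n$ for which $\sup\|T(X^n_m)-T(X^n)\|=\infty$. The sample median minimizes $\sum_iw(\|X_i-y\|)$. This function is continuous and tends to infinity with $\|y\|$, so minimizers exist.

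**Proposition 2** *Suppose that $w(\|a+b\|)\le w(\|a\|)+w(\|b\|)$ for all $a,b\in\mathbb R^d$. Let $t$ be any minimizer for $X^n_m$, and let $S$ index the $n-m$ retained points. Then*

$$(n-2m)\sum_{i\in S}w(\|X_i-t\|)\le\sum_{i,j\in S}w(\|X_i-X_j\|).\tag{6}$$

*The sample weighted $L^2$-median has breakdown point $\lfloor(n+1)/2\rfloor/n$ at every sample, and no translation equivariant estimator has a higher one.*

Equality can hold in (6). Take $w(r)=r$, $n$ even and $m<n/2$. Put $n/2$ retained points at $0$, and put $t$ and all the other points at one unit vector.

## 3. Concluding remarks

Both results come from testing the minimizer against explicit competitors. For the influence function the competitor is the minimizer of the quadratic approximation. For the breakdown point the competitors are the retained observations.

The proof of Proposition 2 uses no special property of the Euclidean norm, so it applies unchanged to the weighted $L^p$-median for every $p\ge1$. Proposition 1 relies on the law of cosines and, like the original result, concerns $p=2$ only.

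## Appendix

**Proof (of Proposition 1)** Translate so that $\theta=0$, and write $\phi(h)=\phi(h;F)$. Then $\phi(0)=0$ and $\phi(h)>0$ for $h\ne0$.

*Step 1: expansion.* For $\|h\|\le\eta$ let $s=\|X-h\|-R$, so that $|s|\le\|h\|$. Expanding $(R+s)^2=\|X-h\|^2$ gives the exact identity

$$s=-U'h+\frac{\|h\|^2-s^2}{2R}.\tag{7}$$

Substituting (7) into the linear term of (2), we get

$$w(\|X-h\|)-w(R)=-w^{(1)}(R)\,U'h+\tfrac12B(h),$$

where

$$B(h)=\frac{w^{(1)}(R)}{R}\,(\|h\|^2-s^2)+q(R,s)\,s^2 .$$

For fixed $X\ne0$ and $h\to0$, (7) gives $s^2=(U'h)^2+o(\|h\|^2)$, and hence $B(h)=h'Hh+o(\|h\|^2)$. Both $|B(h)|$ and $|h'Hh|$ are at most $\|h\|^2\,[w^{(1)}(R)/R+K_\eta(R)]$. By (3) and dominated convergence, $EB(h)=h'Ah+o(\|h\|^2)$.

The linear term is integrable because the other two terms are, and its mean vanishes because $0$ minimizes $\phi$. This proves (5). Since $\phi\ge0$, the invertible matrix $A$ is positive definite.

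*Step 2: localization.* Put $\tau=\epsilon/(1-\epsilon)$. Minimizing $\phi(\cdot;F_\epsilon)$ is the same as minimizing

$$Q(h)=\phi(h)+\tau\big[w(\|x-h\|)-w(\|x\|)\big].$$

We have $Q(0)=0$, and $Q>0$ outside the compact ball $\{h:\|x-h\|\le\|x\|\}$. So minimizers exist and all lie in that ball. If $x=0$, the ball is $\{0\}$ and the influence function is $0$.

Otherwise let $\theta_\epsilon$ be any minimizer. From $Q(\theta_\epsilon)\le0$ we get $\phi(\theta_\epsilon)\le\tau[w(\|x\|)-w(0)]\to0$. By lower semicontinuity the only possible cluster point is $0$, so $\theta_\epsilon\to0$.

*Step 3: comparison.* Let $v$ be the right side of (4), and write $|z|_A^2=z'Az$. Since $x\ne0$, we have $w(\|x-h\|)-w(\|x\|)=-v'Ah+o(\|h\|)$. Together with (5), this gives

$$Q(h)=\tfrac12|h-\tau v|_A^2-\tfrac12\tau^2|v|_A^2+o(\|h\|^2+\tau^2)\qquad\text{as }(h,\tau)\to0.$$

The inequality $Q(\theta_\epsilon)\le Q(\tau v)$ now yields

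$$|\theta_\epsilon-\tau v|_A^2=o(\|\theta_\epsilon\|^2+\tau^2)=o(|\theta_\epsilon-\tau v|_A^2+\tau^2).$$

Hence $\theta_\epsilon=\tau v+o(\tau)=\epsilon v+o(\epsilon)$. This holds for every choice of minimizers, thus uniformly over them, and therefore for their average. This proves (4).

The remaining claims are read off. Maximizing (4) separately over the length and the direction of $x-\theta$ gives the gross error sensitivity. In part 1 the objective (1) is even, so its unique minimizer is $0$. In part 2 the entry $H_{ij}$, $i\ne j$, changes sign with $X_i$ and so has mean zero. In part 3, $U$ is independent of $R$ with $EUU'=I/d$, and the integral formula follows from polar coordinates. ∎

**Proof (of Proposition 2)** Fix $j\in S$ and move from $t$ to $X_j$. By subadditivity, each of the $m$ replaced terms of the objective increases by at most $w(\|X_j-t\|)$. Since $t$ is a minimizer,

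$$\sum_{i\in S}w(\|X_i-t\|)\le\sum_{i\in S}w(\|X_i-X_j\|)+m\,w(\|X_j-t\|).$$

Summing over the $n-m$ indices $j\in S$ gives (6). Subadditivity forces $w\ge0$, and $w(\infty-)=\infty$. So for $2m<n$ all minimizers, and hence their average, lie in a ball that depends only on $X^n$.

For the upper bound we recall the argument of Lopuhaä and Rousseeuw (1991). Let $T$ be translation equivariant, as the median is, and let $m=\lfloor(n+1)/2\rfloor$. Put $Y=\{X_1+b,\dots,X_m+b,X_{m+1},\dots,X_n\}$. Both $Y$ and $Y-b$ differ from $X^n$ in at most $m$ points, while $T(Y)-T(Y-b)=b$ is arbitrary. ∎

**Proof (of the claims in Example 1)** Let $h\ne0$ and $s=\|X-h\|-R$. By (7), $s\ge-U'h$, so $E[w^{(1)}(R)s]\ge0$. Therefore

$$\phi(h)\ge E\big[w(R+s)-w(R)-w^{(1)}(R)s\big],$$

and the integrand is non-negative by convexity.

Let $k\ge1$ be the least integer with $16^{-k}\le\|h\|/4$. The event $\{R=k,\ U'h\le-\|h\|/2\}$ has probability $2^{-k}/3$. On it $s\ge\|h\|/2$, and the integrand equals

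$$\int_k^{k+s}(k+s-r)\,w^{(2)}(r)\,dr\ge2^{-k}(s-16^{-k})\ge2^{-k}\|h\|/4.$$

Thus $\phi(h)\ge4^{-k}\|h\|/12>0$, and $0$ is the unique minimizer. For $\|h\|\le1$ the choice of $k$ gives $16^{-k}>\|h\|/64$, so $\phi(h)\ge\|h\|^{3/2}/96$.

Step 2 above does not use (3), and it shows that $\theta_\epsilon\to0$. Since $w^{(1)}\le2$, the inequality $Q(\theta_\epsilon)\le0$ gives $\phi(\theta_\epsilon)\le2\tau\|\theta_\epsilon\|$. Hence $\|\theta_\epsilon\|\le(192\tau)^2$ for small $\epsilon$, and the influence function is $0$. ∎
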